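# Minimax Regret of Policy Classes under Hidden Adversarial Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning in which an adversary chooses new transitions and losses for every episode, the learner sees only its own trajectory, and regret is measured against a class $\Pi$ of deterministic policies. The class of all Markov policies is known to be exponentially hard in this model. We determine which classes are easy. The governing parameter is the *path number* $N$, the largest number of distinct trajectories that $\Pi$ generates in one deterministic system. For every class and every number of episodes $T\ge N^3$, the minimax regret is of order $\sqrt{NT}$, up to a factor $\sqrt{\log|\Pi|}$. For infinite classes the Littlestone dimension takes the place of $\log|\Pi|$, and $\tilde O(\sqrt T)$ regret with a polynomial coefficient is possible exactly when both parameters are polynomial. For tabular policies with $S\ge600$ states, two actions and horizon $H$, we also obtain the exact order $\Theta(\min\{T,\sqrt{SH2^HT}\})$ for all $T$.

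## 1 Introduction

**Table 1.** Regret when transitions change between episodes and are never announced. Here $N$ is the path number and $d$ is the Littlestone dimension. Absolute constants are omitted.

| Policy class | Reference | Lower bound | Upper bound |
|---|---|---|---|
| Tabular, two actions | Tian et al. (2021) | $\min\{T,\sqrt{2^HT}\}$ | – |
| Tabular, two actions, $S\ge600$ | this paper | $\min\{T,\sqrt{SH2^HT}\}$ | $\min\{T,\sqrt{SH2^HT}\}$ |
| Every finite class | this paper | $\min\{T^{2/3},\sqrt{NT}\}$ | $\sqrt{NT\log\lvert\Pi\rvert}$ |
| Every class, $T\ge N^3+d$ | this paper | $\sqrt{(N+d)T}$ | $\sqrt{NdT\log(THN)}$ |

In episodic reinforcement learning, a learner repeatedly takes $H$ actions in a Markov decision process (MDP) and tries to do nearly as well as a good fixed policy. Most of the theory assumes that all episodes share the same transitions. Experience collected at a state can then be reused whenever that state recurs.

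We study the model in which the MDP may change arbitrarily from one episode to the next. Consider an agent that shares its environment with other learners. The transitions it faces depend on their current policies, which it cannot inspect. Or consider a tutoring system that serves one student per episode. Students respond differently, and the system sees only the responses to the lessons it gave.

This model has mostly been a source of impossibility results. Competing with all Markov policies requires regret exponential in $H$, even with two states and two actions (Tian et al., 2021). A learner may, however, need to compete only with a restricted class $\Pi$. For a fixed MDP, Jia et al. (2023) asked which classes can be learned efficiently. To our knowledge, no combinatorial answer was known when the dynamics are adversarial and hidden.

We give such an answer, with no assumption on the size of the state space. Table 1 lists the bounds, and our contributions are as follows.

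- Exponential weights over policies has regret at most $\sqrt{2NT\log|\Pi|}$ without estimating any transition. A version for infinite classes has regret at most $\sqrt{2NdT\log(THN)}$ (Theorem 1).
- For **every** class, every learner has regret $\Omega(\min\{T^{2/3},\sqrt{NT}\})$ (Theorem 2). Hence $N$ and $d$ characterize polynomial learnability at each rate $T^\beta$ with $1/2<\beta<2/3$ (Corollary 1).
- The same parameters characterize whether sublinear regret is possible. They determine the number of episodes needed for nontrivial regret up to a quasi-polynomial, and up to a polynomial for product classes (Theorem 3 and Corollary 2).
- For the tabular class with two actions and at least 600 states, we determine the minimax regret up to an absolute constant (Theorem 4). In particular, the factor $\log|\Pi|$ cannot be removed in general.

### 1.1 Related Work

Polynomial regret is achievable in tabular MDPs with adversarial losses and fixed transitions (Jin et al., 2020), and under a limited amount of transition corruption (Jin et al., 2023). Abbasi-Yadkori et al. (2013) compete with a finite policy class under adversarial transitions, but their learner is shown each model after acting.

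For hidden dynamics, exponential lower bounds were proved for Markov games by Tian et al. (2021) and Liu et al. (2022), and for latent MDPs by Kwon et al. (2021). Schlisselberg et al. (2026) study tabular MDPs in which some or all steps are adversarial, and give almost matching bounds in the latter case. Foster et al. (2022) relate adversarial regret in general decision problems to a variational quantity, the convexified decision-estimation coefficient. Our bounds are explicit in combinatorial parameters of an arbitrary policy class. Chase et al. (2025) prove a tight worst-case bound for bandits with expert advice. They may design the advice freely, whereas in Theorem 4 it must come from tabular policies.

Agnostic policy search goes back to Kearns et al. (1999). Jia et al. (2023) show that the spanning capacity characterizes it for a fixed MDP with a simulator. A recent preprint (arXiv:2612.24588) gives a minimax characterization for online access. Under adversarial dynamics the spanning capacity can underestimate the difficulty exponentially.

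Our algorithm is an instance of Exp4 (Auer et al., 2002), whose variance is known to depend on the number of distinct recommendations (McMahan and Streeter, 2009). Bounding an expected inverse observation probability by an independence number is due to Mannor and Shamir (2011) and Alon et al. (2013). Liu et al. (2018) use this bound for stochastic bandits whose feedback graphs appear only in the analysis, as ours do. For infinite classes we adapt the experts of Ben-David et al. (2009) and Daniely et al. (2015), which Daniely and Helbertal (2013) combined with Exp4. The main new arguments are the lower bounds in Theorems 2 and 4.

## 2 Problem Formulation

### 2.1 Adversarial Episodic Model

The state set $\mathcal S$ and the action set $\mathcal A$ are finite or countable, with $|\mathcal S|\ge2$. A trajectory is a sequence $\tau=(s_1,a_1,\dots,s_H,a_H)$. An MDP consists of an initial distribution, transition kernels $P_h(\cdot\mid s,a)$, and losses $\ell_h(s,a)\ge0$ that sum to at most $1$ along every trajectory.

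A policy is a map $\pi:[H]\times\mathcal S\to\mathcal A$. The learner knows a class $\Pi$ of at least two policies.

In episode $t\in[T]$ the learner acts in an MDP $M_t$. It observes the states it visits and the losses it incurs, and nothing else about $M_t$. Let $L_t$ be its total loss, and let $V_t(\pi)$ be the expected total loss of $\pi$ in $M_t$. The minimax regret is
$$
R_T(\Pi)=\inf_{\text{learners}}\ \sup_{M_1,\dots,M_T}\ \sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(L_t-V_t(\pi)\big).
$$
Learners may randomize, use the whole history, and act outside $\Pi$. Our upper bounds also hold when $M_t$ depends on earlier episodes. Logarithms are natural unless a base is shown.

### 2.2 Parameters of a Policy Class

A *deterministic system* $D$ consists of an initial state and maps $f_h:\mathcal S\times\mathcal A\to\mathcal S$ for $h<H$. We write $\tau(D,\pi)$ for the trajectory of $\pi$ in $D$.

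**Definition 1 (Path number).** The path number of $\Pi$ is
$$N=\sup_D\big|\{\tau(D,\pi):\pi\in\Pi\}\big|.$$
The *open-loop path number* $N_0$ is the same supremum over systems whose state sequence does not depend on the actions.

**Definition 2 (Spanning capacity; Jia et al., 2023).** The spanning capacity $C$ is the supremum, over $D$ and $h$, of the number of distinct pairs $(s_h,a_h)$ on the trajectories $\tau(D,\pi)$, $\pi\in\Pi$.

Two trajectories that separate and later merge count twice in $N$. After the merge they count only once in $C$. We have $2\le C,N_0\le N\le\min\{|\Pi|,|\mathcal A|^H\}$.

**Definition 3 (Littlestone dimension).** Consider complete binary trees in which each internal node carries a point $(h,s)$ and its two outgoing edges carry distinct actions. The dimension $d$ is the supremum of the depths of such trees in which every root-to-leaf path is realized by a policy in $\Pi$.

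For the tabular class of all policies with $S$ states and two actions, $N=2^H$ and $d=SH$, while $C\le2S$. For the two-action policies that differ from a baseline at no more than $k\le H$ points, $N=\sum_{i\le k}\binom Hi$ and $d=k$ on every state space.

### 2.3 Rules and Side Observations

A *rule* $\sigma$ maps each sequence $(s_1,\dots,s_h)$ to an action. It *agrees* with $\tau$, written $\sigma\rightsquigarrow\tau$, if $\sigma(s_1,\dots,s_h)=a_h$ for all $h$. Every policy is a rule. A rule is *faithful* if, in every deterministic system, its trajectory is the trajectory of some policy in $\Pi$.

In a system $D$, join two policies when they have the same trajectory. Playing a policy reveals the loss of all its neighbors, and the independence number of this graph is at most $N$. The learner never sees the whole graph. Against adversarial losses, hidden graphs are in general of no help (Cohen et al., 2016). Here the graph is a union of cliques, and the observed trajectory identifies the clique that was played. This is enough to compute its probability.

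## 3 Exponential Weights over Trajectories

Algorithm 1 uses a finite set $\mathcal E$ of experts. In episode $t$, expert $e$ proposes a faithful rule $\sigma_{t,e}$ determined by the earlier observations. For a finite class, the experts are the policies themselves.

**Algorithm 1.** *Input:* experts $\mathcal E$ and a rate $\eta>0$. Let $q_1$ be uniform on $\mathcal E$. For $t=1,\dots,T$:

1. **Play.** Draw $e_t\sim q_t$, follow $\sigma_{t,e_t}$, and observe the trajectory $\tau_t$ and its loss $L_t$.
2. **Weigh.** Compute $W_t=q_t(\{e:\sigma_{t,e}\rightsquigarrow\tau_t\})$.
3. **Estimate.** For any rule $\sigma$, let $\hat\ell_t(\sigma)=L_t\,\mathbf 1\{\sigma\rightsquigarrow\tau_t\}/W_t$.
4. **Update.** Set $q_{t+1}(e)\propto q_t(e)\exp(-\eta\hat\ell_t(\sigma_{t,e}))$.

We first control the estimates. Let $\mathbb E_t$ denote expectation given $M_t$ and the earlier episodes.

**Proposition 1.** *In every episode, $\mathbb E_t[1/W_t]\le N$, and $\mathbb E_t[\hat\ell_t(\pi)]\le V_t(\pi)$ for all $\pi\in\Pi$.*

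A stochastic MDP may have infinitely many possible trajectories. Proposition 1 shows that only the branching caused by the policies contributes to the variance. This gives the following regret bounds.

**Theorem 1.** *If $\Pi$ is finite, then $R_T(\Pi)\le\sqrt{2NT\log|\Pi|}$. For every class with $N,d<\infty$,*
$$R_T(\Pi)\le\sqrt{2NdT\log(THN)}.$$

The second bound needs care, because an expert cannot be simulated in an MDP that the learner does not see. We feed the experts only the observed states. The expert that matches a given comparator then depends on the learner's coins, so we compare estimated losses path by path before taking expectations.

**Remark 1 (Independent learning).** Suppose that each player $i$ in a Markov game runs Algorithm 1 on a finite class $\Pi_i$ with path number $N_i$. Given the policies drawn by the others, each player faces an MDP. Hence, under the law of the joint policy in a uniformly random episode, player $i$ gains at most $\sqrt{2N_i\log|\Pi_i|/T}$ by switching to a fixed policy in $\Pi_i$. This needs no communication and does not depend on the number of players.

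**Remark 2 (Announced dynamics).** If $\Pi$ is finite and the initial distribution and kernels are announced after each episode, then $N$ can be replaced by $HC$. Let $\mu_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, and let $\mu_h=\sum_\pi q_t(\pi)\mu_h^\pi$. The estimate $\sum_h\ell_h\,\mu_h^\pi/\mu_h$, evaluated at the visited pairs, is unbiased. By the Cauchy–Schwarz inequality, its second moment averaged over $q_t$ is at most $\sum_{h,s,a}\max_\pi\mu_h^\pi(s,a)$. This is at most $HC$, by averaging over the random system of Appendix A.

## 4 Lower Bounds for Every Policy Class

We now show that the path number is necessary for each individual class.

**Theorem 2.** *For every class $\Pi$ and every $T\ge1$,*
$$
R_T(\Pi)\ge\frac1{64}\min\{T^{2/3},\sqrt{NT}\}
\qquad\text{and}\qquad
R_T(\Pi)\ge\frac14\min\{T,\sqrt{dT}\}.
$$
*The first bound holds even if the MDPs are i.i.d. and the law of their transitions is known.*

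The second bound is the standard one from online classification. For the first, take a system with $N$ trajectories. They may merge, so a Markov loss function cannot in general favor just one of them. We therefore mix this system with $N$ others, each of which isolates one trajectory. One of these carries a smaller loss at the end of its trajectory. A learner that follows this trajectory cannot tell which system it is in, so the advantage is buried in noise. The result is an $N$-armed bandit.

Theorem 1, together with Theorem 2 at $T=N^3$ and $T=d$, gives the characterization.

**Corollary 1.** *For every finite class and $T\ge N^3$,*
$$\tfrac1{64}\sqrt{NT}\le R_T(\Pi)\le\sqrt{2NT\log|\Pi|}.$$
*If a class, finite or not, satisfies $R_T(\Pi)\le PT^\beta$ for all $T$, where $\beta<2/3$, then*
$$N\le(64P)^{1/(2-3\beta)}\qquad\text{and}\qquad d\le(4P)^{1/(1-\beta)}.$$

Fix $\beta\in(1/2,2/3)$ and a family of classes indexed by $H$. Then regret $\mathrm{poly}(H)\,T^\beta$ is achievable if and only if $N$ and $d$ are polynomial in $H$. In that case regret $\mathrm{poly}(H)\sqrt{T\log(2T)}$ is achievable as well.

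This leaves the possibility that a class with a huge path number admits a weak guarantee after few episodes. The next result limits that possibility. A *product class* has the form $\Pi_1\times\dots\times\Pi_H$, with an unrestricted choice of one map from $\Pi_h\subseteq\mathcal A^{\mathcal S}$ at each step.

**Theorem 3.** *If $R_T(\Pi)\le T/8$ for some $T$, then $C\le2T$, $N_0\le128T^2$, and*
$$N\le(4HT^2)^{7+2\log_2T}.$$
*If $\Pi$ is also a product class, then $N\le128T^2$.*

Theorems 1–3 together yield the following.

**Corollary 2.** *We have $R_T(\Pi)=o(T)$ if and only if $N$ and $d$ are finite. In that case, the least $T^*$ with $R_{T^*}(\Pi)\le T^*/8$ satisfies*
$$T^*=O\big(Nd\log(HNd)\big),\qquad d<T^*,\qquad \log N=O\big(\log(2T^*)\log(2HT^*)\big).$$
*For product classes, $T^*\ge\sqrt{N/128}$.*

## 5 The Tabular Class

The bounds of Corollary 1 differ by $\sqrt{\log|\Pi|}$. For the tabular class, the upper bound is the correct one at every $T$.

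**Theorem 4.** *Let $\Pi$ contain all policies on $S\ge600$ states and two actions. For all $H,T\ge1$,*
$$
\frac1{14000}\min\{T,\sqrt{SH2^HT}\}\le R_T(\Pi)\le\min\{T,\sqrt{2SH2^HT}\}.
$$

The main difficulty is the factor $H$. A single hidden action sequence gives only a $2^H$-armed bandit, whose regret has no such factor. We instead hide a policy and present fresh random states in each episode. Three typical policies rarely agree on a whole state sequence. We use this to show that any adaptive learner matches the hidden policy with probability $O(2^{-H})$ per episode, until the log-likelihood ratio of that policy reaches order $H$.

## 6 Conclusion

Under hidden adversarial dynamics, the path number determines the long-run minimax regret of every finite policy class up to $\sqrt{\log|\Pi|}$. Together with the Littlestone dimension, it characterizes both sublinear regret and $\tilde O(\sqrt T)$ regret with a polynomial coefficient.

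Several questions remain open. For general classes and $T<N^3$ our bounds do not match, and we do not know whether the quasi-polynomial in Theorem 3 is necessary. Theorem 4 covers only two actions. Finally, Algorithm 1 enumerates its experts, so our guarantees are statistical and not computational.

## Appendix A: Proof of Proposition 1

Draw the initial state of $M_t$, and independently draw $f_h(s,a)\sim P_h(\cdot\mid s,a)$ for every $(h,s,a)$. This gives a random deterministic system $D$, independent of $e_t$. An episode evaluates each $f_h$ once, at a pair determined by earlier draws. Running a rule in $D$ therefore has the same law as running it in $M_t$.

Condition on $D$. For a trajectory $\tau$ of $D$, let $W(\tau)=q_t(\{e:\sigma_{t,e}\rightsquigarrow\tau\})$. A rule generates $\tau$ in $D$ if and only if it agrees with $\tau$. Hence $\mathbb P(\tau_t=\tau\mid D)=W(\tau)$, and
$$
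\mathbb E_t[1/W_t\mid D]=\big|\{\tau\text{ a trajectory of }D:W(\tau)>0\}\big|\overset{(a)}{\le}N,
$$
where (a) holds because the rules are faithful.

The only trajectory of $D$ that agrees with $\pi$ is $\tau(D,\pi)$. Thus $\mathbb E_t[\hat\ell_t(\pi)\mid D]$ equals the loss of $\tau(D,\pi)$ if $W(\tau(D,\pi))>0$, and equals zero otherwise. Averaging over $D$ proves both claims. ∎

## Appendix B: Proof of Theorem 1

Say that $\mathcal E$ *covers* $\Pi$ if, for every $\pi\in\Pi$ and every run, some expert recommends the action of $\pi$ at every observed point $(h,s)$. That expert satisfies $\hat\ell_t(\sigma_{t,e})=\hat\ell_t(\pi)$ for all $t$.

Suppose that $\mathcal E$ covers $\Pi$. The $q_t$-average of $\hat\ell_t$ is $L_t$, and that of $\hat\ell_t^2$ is $L_t^2/W_t\le1/W_t$. On every run,
$$
-\log|\mathcal E|-\eta\sum_t\hat\ell_t(\pi)
\overset{(a)}{\le}\sum_t\log\sum_eq_t(e)\exp\big(-\eta\hat\ell_t(\sigma_{t,e})\big)
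\overset{(b)}{\le}\sum_t\Big(-\eta L_t+\frac{\eta^2}{2W_t}\Big),
$$
where (a) telescopes the sum and keeps only the covering expert, and (b) uses $\exp(-u)\le1-u+u^2/2$ for $u\ge0$ and $\log(1+u)\le u$.

The resulting inequality involves only the fixed policy $\pi$. Taking expectations and applying Proposition 1 bounds the regret by $\log|\mathcal E|/\eta+\eta NT/2$. The best $\eta$ gives $\sqrt{2NT\log|\mathcal E|}$. The choice $\mathcal E=\Pi$ proves the first claim.

For the second claim, consider a nonempty $\Phi\subseteq\Pi$ and a point $x=(h,s)$, and let $\Phi_{x,a}=\{\pi\in\Phi:\pi(x)=a\}$. At most $N$ of these sets are nonempty, since a system can force state $s$ at step $h$. Rank the corresponding actions by decreasing Littlestone dimension of $\Phi_{x,a}$, breaking ties in a fixed way. Every action other than the first gives a dimension strictly below that of $\Phi$. Otherwise two trees could be joined at $x$ to form a deeper tree for $\Phi$.

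Let $\mathcal E$ be the set of sequences $e\in[N]^{TH}$ with at most $d$ entries different from $1$. Then
$$|\mathcal E|\le(1+TH(N-1))^d\le(THN)^d.$$
Expert $e$ maintains a set $\Phi$, initially $\Pi$. At the $i$-th point $x$ observed by the learner, it recommends the action $a$ of rank $e_i$, or of rank $1$ if rank $e_i$ does not exist. It then replaces $\Phi$ by $\Phi_{x,a}$, regardless of the action that the learner played.

The set $\Phi$ stays nonempty, and its members agree with all recommendations made so far. Hence the proposed rules are faithful.

Given $\pi$ and a run, record the successive ranks of the actions of $\pi$ in this procedure. Each rank above $1$ lowers the dimension, so the record belongs to $\mathcal E$. Thus $\mathcal E$ covers $\Pi$. ∎

## Appendix C: Proof of Theorem 2

In all our lower bounds the MDPs are drawn at random, independently of the learner. A lower bound on the expected regret then holds for some fixed sequence of MDPs.

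**Construction.** Fix an integer $2\le n\le N$. Choose a system $D_0$ and policies $\pi^1,\dots,\pi^n\in\Pi$ with distinct trajectories $\tau^1,\dots,\tau^n$. Write $(s_h^i,a_h^i)$ for the $h$-th pair of $\tau^i$.

For $i\in[n]$, define a system $D_i$ with the same initial state as $D_0$. At step $h$ it sends $(s_h^i,a_h^i)$ to $s_{h+1}^i$, and sends every other pair to a state different from $s_{h+1}^i$. This is possible because $|\mathcal S|\ge2$. By backward induction, $\tau^i$ is the only trajectory of $D_i$ that ends in $(s_H^i,a_H^i)$.

Each episode independently uses the system $D_I$, where $\mathbb P(I=0)=1/2$ and $\mathbb P(I=i)=1/(2n)$ for $i\in[n]$. Set
$$\Delta=\tfrac18\min\{1/n,\sqrt{n/T}\}.$$
Losses occur only at step $H$. In environment $0$, every final pair has loss $\mathbf 1\{U\le1/2\}$, where $U$ is drawn uniformly from $[0,1]$ in each episode. Environment $j\in[n]$ differs in one respect: when $I=j$, the pair $(s_H^j,a_H^j)$ has loss $\mathbf 1\{U\le1/2-2n\Delta\}$. Note that $2n\Delta\le1/4$.

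**One episode.** Given its coins and the past, the learner follows a rule $\sigma_t$. The law of its trajectory is the same in all environments. Let $m_j$ be the probability that $\tau^j$ is a trajectory of $D_I$. The system $D_0$ ensures that $m_j\ge1/2$. We have
$$
\mathbb P(\tau_t=\tau^j)=m_j\mathbf 1\{\sigma_t\rightsquigarrow\tau^j\},
\qquad
\mathbb P(I=j,\ \tau_t=\tau^j)=\frac{\mathbf 1\{\sigma_t\rightsquigarrow\tau^j\}}{2n}.
$$
In environment $j$, the observed loss is therefore Bernoulli with mean $1/2-\Delta/m_j$ given $\tau_t=\tau^j$. It has mean $1/2$ given any other trajectory. The learner's expected loss is $1/2-\Delta\mathbf 1\{\sigma_t\rightsquigarrow\tau^j\}$, while that of $\pi^j$ is $1/2-\Delta$.

**All episodes.** Let $T_j$ count the episodes with $\sigma_t\rightsquigarrow\tau^j$. A rule agrees with only one trajectory of $D_0$, so $\sum_jT_j\le T$. Let $\mathbb P_j$ be the law of the coins and observations in environment $j$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Then
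$$
\mathrm{KL}(\mathbb P_0\Vert\mathbb P_j)
\overset{(a)}{=}\mathbb E_0[T_j]\,m_j\,\mathrm{kl}\Big(\frac12,\frac12-\frac\Delta{m_j}\Big)
\overset{(b)}{\le}8\Delta^2\,\mathbb E_0[T_j],
$$
where (a) is the chain rule, and (b) uses $m_j\ge1/2$ and $\mathrm{kl}(\frac12,\frac12-u)\le4u^2$ for $0\le u\le1/4$. Pinsker's and Jensen's inequalities give
$$
\frac1n\sum_j\mathbb E_j[T_j]\le\frac Tn+2T\Delta\sqrt{\frac Tn}\le\frac{3T}4.
$$
The regret averaged over $j$ is thus at least $\Delta T/4=\frac1{32}\min\{T/n,\sqrt{nT}\}$.

If $T<8$, take $n=2$, which gives $T/64$. Otherwise take $n=\min\{N,\lfloor T^{1/3}\rfloor\}$. Then $\sqrt{nT}\le T/n$ and $n\ge\frac12\min\{N,T^{1/3}\}$. The first bound follows.

**The Littlestone bound.** We follow Ben-David et al. (2009). Take a realized tree of depth $k=\min\{d,T\}$, and use $k$ blocks of $m=\lfloor T/k\rfloor$ episodes. Any remaining episodes have zero loss.

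Within a block, the system forces the point $(h,s)$ at the current node. In each episode, a uniformly random one of the two edge actions has loss $0$ there, and all other actions have loss $1$. After the block, follow the edge that had loss $0$ more often.

The learner loses at least $m/2$ per block in expectation. By Khintchine's inequality, the policy that realizes the final path loses at most $m/2-\sqrt{m/8}$. The regret is at least $k\sqrt{m/8}\ge\sqrt{kT}/4$. ∎

## Appendix D: Proof of Theorem 3

We first describe a randomly relabeled combination lock, of the kind used by Tian et al. (2021) and Jia et al. (2023).

For each $h$, fix a finite set $X_h\subseteq\mathcal S$ of at least two states, and declare some state-action pairs *allowed*. Independently for each $h$, draw a uniformly random ordered pair $(g_h,b_h)$ of distinct states in $X_h$. A pair at step $h$ is *correct* if it is allowed and its state is $g_h$. The system starts at $g_1$. It sends correct pairs to $g_{h+1}$ and all other pairs to $b_{h+1}$.

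**Lemma 1.** *Under any rule, the visited states are independent and uniform on $X_1,\dots,X_H$. The final pair is correct if and only if all visited pairs are allowed. In that case $s_h=g_h$ for all $h$.*

*Proof.* Whether the pair at step $h$ is correct depends only on the first $h$ draws. Given those draws, each of $g_{h+1}$ and $b_{h+1}$ is uniform on $X_{h+1}$. This proves the first claim. The others follow by induction, because $s_{h+1}=g_{h+1}$ exactly when the pair at step $h$ is correct. ∎

The next lemma uses the counting argument of Pajor (1985), in the form applied to trees by Pach et al. (2012).

**Lemma 2.** *If $C$ and $N_0$ are finite, then $N\le(HC^2)^{\log_2N_0}$.*

*Proof.* Fix a system $D$. A *query* is a triple $(h,s,\{a,a'\})$ such that $(s,a)$ and $(s,a')$ are distinct pairs reached by $\Pi$ at step $h$. There are at most $H\binom C2$ queries. A subclass *shatters* a set of queries at distinct steps if its policies, viewed as functions, realize every choice of one action per query. A shattered set has size at most $m=\lfloor\log_2N_0\rfloor$.

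Let $\Phi$ be a nonempty finite set of policies whose trajectories in $D$ are distinct and share their first $h-1$ pairs. We show by backward induction on $h$ that $\Phi$ shatters at least $|\Phi|$ sets of queries at steps $h,\dots,H$.

For $h=H+1$ we have $|\Phi|=1$, and the empty set is shattered. For $h\le H$, all members of $\Phi$ reach the same state $s$ at step $h$. Split $\Phi$ into nonempty parts $\Phi_a$ according to the action taken there.

Suppose that a set of queries at later steps is shattered by exactly $r\ge1$ parts. Then $\Phi$ shatters this set. It also shatters the extension by $(h,s,\{a,a'\})$ for any two of those parts $\Phi_a,\Phi_{a'}$. This yields $1+\binom r2\ge r$ sets, and different starting sets yield different sets. By the induction hypothesis, $\Phi$ shatters at least $\sum_a|\Phi_a|=|\Phi|$ sets.

Taking $h=1$ bounds the number of trajectories in $D$ by $(1+H\binom C2)^m\le(HC^2)^m$. ∎

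Now assume that $R_T(\Pi)\le T/8$.

**Spanning capacity.** Fix a system in which $\Pi$ reaches $n$ distinct pairs at some step. Give loss $0$ to one of them, chosen uniformly at random once and for all. Give loss $1$ to all other pairs at that step.

A learner that is always told "loss $1$" tries at most $T$ pairs at that step. So with probability at least $1-T/n$, it loses in every episode. Hence $T(1-T/n)\le T/8$, which gives $C\le2T$.

**Open-loop path number.** Fix states $x_1,\dots,x_H$ and a set $\mathcal Z$ of $n$ distinct patterns $(\pi(h,x_h))_{h\le H}$ with $\pi\in\Pi$. For $J\subseteq[H]$, call $z\in\mathcal Z$ *rare on $J$* if at most a fraction $\sqrt{2/n}$ of $\mathcal Z$ shares its restriction $z_J$.

Patterns that are not rare on $J$ have fewer than $\sqrt{n/2}$ distinct restrictions to $J$. The same holds for the complement $J^c$. So fewer than $n/2$ patterns are rare on neither. For uniform $J$, the sets $J$ and $J^c$ have the same law. Hence, for independent uniform $z$ and $J$,
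$$\mathbb P(z\text{ is rare on }J)\ge1/4.$$

Draw $z$ uniformly from $\mathcal Z$ once. Use a fresh lock in each episode, with $X_h=\{x_h,x_h'\}$ for some $x'_h\neq x_h$. Allow $(x_h,z_h)$ and every pair with state $x_h'$. Losses occur only at step $H$. The loss is $0$ if the final pair is correct and $z$ is rare on $\{h:g_h=x_h\}$, and it is $1$ otherwise. A policy with pattern $z$ then has expected total loss at most $3T/4$.

By Lemma 1, the learner sees uniform states regardless of $z$. Writing $J=\{h:s_h=x_h\}$, its loss is $0$ exactly when $a_J=z_J$ and $z$ is rare on $J$.

Consider a fictitious run with the same states in which every reported loss is $1$. This run is independent of $z$, and it coincides with the real run until the first zero loss. Each fictitious episode would earn loss $0$ for at most a fraction $\sqrt{2/n}$ of the patterns. The learner's expected total loss is therefore at least $T(1-T\sqrt{2/n})$, and
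$$T\big(1/4-T\sqrt{2/n}\big)\le T/8.$$
This gives $N_0\le128T^2$. The bound on $N$ now follows from Lemma 2.

Finally, for a product class let $A_h=\sup_s|\{\pi(h,s):\pi\in\Pi\}|$. Every trajectory prefix has at most $A_h$ extensions at step $h$, so $N\le\prod_hA_h$. Choosing a maximizing state at each step shows that $\prod_hA_h\le N_0$. Thus $N=N_0$. ∎

## Appendix E: Proof of Theorem 4

The upper bound is Theorem 1 with $N=2^H$ and $|\Pi|=2^{SH}$. For $H\le4$, the lower bound follows from Theorem 2 with $d=SH$. Assume $H\ge5$, and first take $S=600$. Set
$$K=2^H,\qquad\theta=\tfrac1{50}\min\{1,\sqrt{HK/T}\}.$$

**Construction.** Draw a policy $y$ uniformly at random. For $x\in\mathcal S^H$, write $y(x)=(y(h,x_h))_{h\le H}$. Each episode uses a fresh lock from Lemma 1, with $X_h=\mathcal S$ and allowed pairs $(s,y(h,s))$. The final loss is Bernoulli with mean $(1-\theta)/2$ at the correct pair and mean $1/2$ elsewhere. Earlier losses are zero.

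Let $x_t\in\mathcal S^H$ and $a_t\in\{0,1\}^H$ be the states and actions of episode $t$. Put
$$I_t(y)=\mathbf 1\{a_t=y(x_t)\},\qquad\xi_t=1-2L_t\in\{-1,1\}.$$
By Lemma 1, $x_t$ is uniform and independent of the past, and $\xi_t$ has conditional mean $\theta I_t(y)$. The regret against $y$ is
$$\frac\theta2\Big(T-\mathbb E_y\sum_tI_t(y)\Big).\tag{1}$$

Let $\mathcal F_t$ be generated by the learner's coins and its observations in the first $t$ episodes. Let $\mathbb P_0$ be the law under which every $\xi_t$ is an independent fair sign. The density of $\mathbb P_y$ with respect to $\mathbb P_0$ on $\mathcal F_t$ is
$$\Lambda_t(y)=\prod_{r\le t}\big(1+\theta\xi_rI_r(y)\big).$$
Let $\nu_y$ be the first $t$ with $\Lambda_t(y)\ge K$, and let $\bar\Lambda_t(y)=\Lambda_{t\wedge\nu_y}(y)\le2K$. Angle brackets denote averages over independent uniform policies.

**Step 1: a moment bound.** Fix $x\in\mathcal S^H$ and $a\in\{0,1\}^H$. Define
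$$w_t(y)=K\bar\Lambda_t(y)\mathbf 1\{y(x)=a\}\le2K^2,\qquad Z_t=Z_t(x,a)=\langle w_t(y)\rangle.$$
Then $Z_0=1$ and $Z_t=Z_{t-1}+\theta\xi_tG_t$, where
$$G_t=\big\langle w_{t-1}(y)I_t(y)\mathbf 1\{t\le\nu_y\}\big\rangle\in[0,Z_{t-1}].$$

For three policies $y,y',y''$, let $k_h$ be the number of states at which they all agree at step $h$. Let $k=\sum_hk_h$. For uniform policies, $k\sim\mathrm{Bin}(600H,1/4)$. We have
$$
\begin{aligned}
\mathbb E_0[G_t^3\mid\mathcal F_{t-1}]
&\overset{(a)}{\le}\Big\langle w_{t-1}(y)\,w_{t-1}(y')\,w_{t-1}(y'')\prod_h\frac{k_h}{600}\Big\rangle\\
&\overset{(b)}{\le}3^{-H}Z_{t-1}^3+8K^6\,\mathbb P(k>200H)\\
&\overset{(c)}{\le}3^{-H}(Z_{t-1}^3+1).
\end{aligned}
$$
Here (a) holds because three policies that agree with $a_t$ on $x_t$ agree with each other there. Step (b) uses the AM–GM inequality when $k\le200H$. Step (c) uses Hoeffding's bound $\mathbb P(k>200H)\le e^{-25H/3}$ and the inequality $8\cdot192^H\le e^{25H/3}$.

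Let $v_t=G_t/(1+Z_{t-1})\in[0,1]$. By Jensen's inequality, $\mathbb E_0[v_t^2\mid\mathcal F_{t-1}]\le3^{-2H/3}$. Hence
$$
\frac{\mathbb E_0[(1+Z_t)^H\mid\mathcal F_{t-1}]}{(1+Z_{t-1})^H}
\overset{(d)}{\le}\mathbb E_0[\cosh(H\theta v_t)\mid\mathcal F_{t-1}]
\overset{(e)}{\le}1+H^2\theta^2e^{H/50}\,3^{-2H/3},
$$
where (d) averages $(1+\theta\xi_tv_t)^H\le e^{H\theta\xi_tv_t}$ over the sign $\xi_t$, and (e) uses $\cosh(uv)\le1+v^2u^2e^u$ for $u\ge0$ and $v\in[0,1]$.

We have $\theta^2T\le H2^H/2500$ and $2\cdot3^{-2/3}e^{1/50}\le e^{-0.019}$. Also $H^2e^{-0.019H}\le1500$ for all $H$. Iterating the last display gives, for $t\le T$,
$$\mathbb E_0(1+Z_t)^H\le2^H\exp\big(H^3e^{-0.019H}/2500\big)\le2^He^{0.6H}\le4^H.$$
Summing over the $2^H$ values of $a$ and taking the $H$-th root, we obtain
$$\mathbb E_0\max_aZ_t(x,a)\le8\qquad\text{for every }x\text{ and }t\le T.\tag{2}$$

**Step 2: few matches.** Let $Y(y)=\sum_{t\le T}I_t(y)\mathbf 1\{t\le\nu_y\}$. Then
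$$
\big\langle\mathbb E_yY(y)\big\rangle
\overset{(f)}{\le}\sum_t\mathbb E_0\big\langle\bar\Lambda_{t-1}(y)I_t(y)\big\rangle
=\frac1K\sum_t\mathbb E_0Z_{t-1}(x_t,a_t)
\overset{(g)}{\le}\frac{8T}K,
$$
where (f) is a change of measure, and (g) uses (2) and the independence of $x_t$ from $\mathcal F_{t-1}$.

The relative entropy of $\mathbb P_y$ from $\mathbb P_0$ on $\mathcal F_{T\wedge\nu_y}$ is
$$\mathrm{kl}\Big(\frac{1+\theta}2,\frac12\Big)\,\mathbb E_yY(y)\le\theta^2\,\mathbb E_yY(y).$$
Markov's inequality for $\bar\Lambda_T(y)$ gives $\mathbb P_0(\nu_y\le T)\le1/K$. By data processing and the inequality $\mathrm{kl}(p,p_0)\ge p\log(1/p_0)-\log2$,
$$
\big\langle\mathbb P_y(\nu_y\le T)\big\rangle\le\frac{8\theta^2T/K+\log2}{H\log2}\le\frac8{2500\log2}+\frac1H\le\frac14.
$$
Since $K\ge32$, the expected number of matches, averaged over $y$, is at most $8T/K+T/4\le T/2$. By (1), the average regret is at least
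$$\frac{\theta T}4=\frac1{200}\min\{T,\sqrt{H2^HT}\}.\tag{3}$$

**Step 3: many states.** For $S\ge600$, take $B=\min\{\lfloor S/600\rfloor,T\}$ disjoint groups of 600 states. Run the construction on each group in turn for $\lfloor T/B\rfloor\ge T/(2B)$ episodes, with independent hidden policies. Any remaining episodes have zero loss.

Earlier blocks are independent of the current hidden policy, so they act as extra coins for the learner and (3) applies to each block. A single tabular policy agrees with all the hidden policies. The total regret is therefore at least
$$\frac1{400}\min\{T,\sqrt{BH2^HT}\}.$$
If $B=T$, this equals $T/400$. Otherwise $B\ge S/1200$, and the claim follows from $400\sqrt{1200}<14000$. ∎
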